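# Exponentially Convergent Online Optimal Path-Following for a Kinematic Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon optimal path-following problem of Walters, Kamalapurkar, Andrews, and Dixon is revisited. Their actor-critic controller yields uniform ultimate boundedness, provided that the value function is continuously differentiable and a rank condition holds for all time. New update laws are developed that need neither hypothesis. For every path with bounded, locally Lipschitz curvature and speed profile, the speed being bounded away from zero, the vehicle converges exponentially from every initial state. On a fixed tube around the path, the policy error falls below $\epsilon$ in finite time using $O(\log^3(1/\epsilon))$ weights, and it tends to zero exponentially if the basis and the preview grow. If the curvature and speed have two bounded derivatives, an approach maneuver brings the total cost within $\epsilon$ of the global optimum from any given bounded set of initial errors. If they are uniformly analytic, the maneuver is found with a number of real arithmetic operations that is polynomial in $\log(1/\epsilon)$, even where the value function is not differentiable. Examples show that the value function can fail to be continuously differentiable and that logarithmic preview can be necessary.

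## I. Introduction

A path-following controller steers a vehicle onto a curve and moves it along the curve at a prescribed speed, with no schedule to meet. For a unicycle, attaching the error frame to a virtual target avoids the singularity of projecting onto the curve [2]. Optimizing the resulting motion over an infinite horizon leads to a Hamilton-Jacobi-Bellman (HJB) equation.

The result in [1] approximates the solution of this equation online by approximate dynamic programming (ADP). Its main theorem shows that the path-following error and the policy error are uniformly ultimately bounded (UUB). It assumes a continuously differentiable value function, a rank condition that cannot in general be checked in advance, and gain conditions involving the unknown reconstruction error. No rate is given at which the ultimate bound decreases with the size of the basis.

Later ADP results relax parts of this statement. The model-based designs in [3] retain a rank condition and a UUB conclusion. In [4], a robustifying term gives asymptotic stability under a condition on recorded data. The result in [5] gives globally stabilizing suboptimal policies for polynomial systems, and [6] establishes stability during value iteration under assumed bounds on the approximation errors.

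Several ideas used here come from the numerical solution of HJB equations. Power series solutions are due to Al'brekht [7] and Lukes [8], with finite horizon and time-varying versions in [9], [10]. Backward integration of the HJB equation serves as a learning law in [11]. Power series are combined with extremals in [12] and used as terminal costs in [13]. The reduction to a minimization over the initial costate is developed in [14]. The optimization problems in [13], [14] are nonconvex, and the complexity bounds for the global method in [15] are powers of $1/\epsilon$. Suboptimality of receding horizon control is estimated in [16]. For linear systems, exponential upper and lower bounds in the preview length appear in [17] and [18], respectively. Nonsmooth value functions are exhibited for other systems in [19], [20].

Path-following presents two difficulties. First, an aperiodic path keeps presenting new geometry, so the ideal weights move with the vehicle. Second, a distant vehicle must choose between driving forward and reversing, and this choice can destroy the smoothness of the value function.

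In this paper, the model, the cost, and the form of the actor in [1] are kept, and the update laws are replaced. The critic cancels the Bellman error to a prescribed order at one sample point, which repeatedly travels back along the path toward the vehicle. Theorem 1 gives global exponential regulation. It also gives exponential convergence to the optimal policy on a tube when the basis and preview grow. Its conditions involve only the design parameters and bounds on the curvature and speed. For paths with two bounded derivatives of curvature and speed, Theorem 2 extends near-optimality to any bounded set of initial errors. For uniformly analytic paths, it solves the required nonconvex problem globally in polylogarithmically many operations. As in [1], the model is known and the controller's differential equations are integrated exactly.

## II. Vehicle Model

Consider a unicycle with linear velocity $v$ and angular velocity $w$. A virtual target is located at arc length $\xi\in\mathbb R$ on a path with curvature $\kappa(\xi)$ and desired speed $v_d(\xi)$. The error $e\triangleq[s\ \ y\ \ \theta]^T\in\mathbb R^3$ consists of the tangential, normal, and heading errors in the target's Serret-Frenet frame. The input is $u\triangleq[v_e\ \ w_e]^T$, where $v_e\triangleq v-v_d$ and $w_e\triangleq w-\kappa v_d$. With a gain $k>0$, the model in [1] is

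$$\dot e=f+gu,\qquad \dot\xi=\nu\triangleq v_d\cos\theta+ks,\tag{1}$$

$$f\triangleq\begin{bmatrix}\kappa y\nu-ks\\ v_d\sin\theta-\kappa s\nu\\ \kappa(v_d-\nu)\end{bmatrix},\qquad g\triangleq\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}.\tag{2}$$

The state is $\zeta\triangleq(e,\xi)$. The change of variable that maps $\xi$ into $(-1,1)$ in [1] is not needed.

**Assumption 1.** The functions $\kappa$ and $v_d$ are locally Lipschitz, $|\kappa|\le\bar\kappa$, and $0<\underline v\le v_d\le\bar v$.

## III. Formulation of Optimal Control Problem

For symmetric positive definite $Q$ and $R$, let $|u|_R^2\triangleq u^TRu$ and $r\triangleq e^TQe+|u|_R^2$. The cost and the value function are

$$J(\zeta,u)\triangleq\int_0^\infty r\,dt,\qquad V(\zeta)\triangleq\inf_{u\in\mathcal L_2}J(\zeta,u).\tag{3}$$

The symbols $c,C,\lambda$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the *data* $(\bar\kappa,\underline v,\bar v,k,Q,R)$.

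Since $e^Tf=-ks^2+v_dy\sin\theta+\kappa\theta(v_d-\nu)$, every trajectory satisfies

$$\left|\tfrac{d}{dt}|e|^2\right|\le Cr.\tag{4}$$

In particular, square integrable inputs produce no finite escape.

For small $|e|$, including complex $e$, the bounds $\underline v/2\le|\nu|\le2\bar v$ hold. With $G\triangleq gR^{-1}g^T$, and with subscripts denoting row gradients, the HJB equation can then be written as

$$U_\xi+h(\xi,e,U_e)=0,\qquad h(\xi,e,p)\triangleq\frac{e^TQe+pf-\frac14pGp^T}{\nu}.\tag{5}$$

If $U$ is a $C^1$ solution of (5), then completing the square along any trajectory in its domain gives

$$\dot U+r=|u-u_U|_R^2,\qquad u_U\triangleq-\tfrac12R^{-1}g^TU_e^T.\tag{6}$$

Where $V$ is differentiable, let $u^*\triangleq u_V$.

## IV. Approximate Solution

### A. Update laws

Let $\sigma_n(e)$ be the vector of the $\binom{n+3}{3}-4$ monomials of degrees $2,\dots,n$. Let $\Pi_n$ denote Taylor truncation in $e$ at degree $n$, and define $F_n$ by

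$$F_n(\xi,W)^T\sigma_n(e)\triangleq\Pi_n\,h\big(\xi,e,W^T\sigma_n'(e)\big).\tag{7}$$

The function $F_n$ is quadratic in $W$, with coefficients determined by $\kappa(\xi)$ and $v_d(\xi)$. The Bellman error of $\hat V=W(\xi)^T\sigma_n(e)$ is $\delta=\nu(\hat V_\xi+h(\xi,e,\hat V_e))$. It is $O(|e|^{n+1})$ exactly when

$$dW/d\xi=-F_n(\xi,W).\tag{8}$$

Based on (8), the critic is updated at a moving sample point $\xi_c$, and the actor is updated at the virtual target:

$$\dot{\hat W}_c=-\dot\xi_c\,F_n(\xi_c,\hat W_c),\tag{9}$$

$$\dot{\hat W}_a=-\nu\,F_n(\xi,\hat W_a),\tag{10}$$

$$\hat u(e,\hat W_a)\triangleq-\tfrac12R^{-1}g^T\sigma_n'^T\hat W_a.\tag{11}$$

Learning proceeds in sweeps $j=0,1,\dots$, each with a degree $n_j$ and a preview $\ell_j$. Sweep $j$ starts at time $t_j$ with $\xi_c=b_j\triangleq\xi(t_j)+\ell_j$, and with $\hat W_c$ equal to the coefficient vector of $e^Te$. The sample point moves according to $\dot\xi_c=-\eta$, where $\eta>0$ is the adaptation gain. The sweep ends at the time $t_{j+1}$ when $\xi_c=\xi$. The actor then takes over the critic's degree and weights, and the next sweep starts.

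The *fixed schedule* is $(n_j,\ell_j)=(n,\ell)$. The *growing schedule* is $(n_j,\ell_j)=(2^jn,2^j\ell)$.

The policy (11) is applied for $t\ge t_1$. Before $t_1$, the vehicle uses the feedback

$$v_e=-(s\cos\theta+y\sin\theta),\qquad w_e=\dot\alpha-(\theta-\alpha)-\kappa(v_d-\nu).\tag{12}$$

Here $\alpha\triangleq-y/\sqrt{1+s^2+y^2}$ is an approach angle in the spirit of [2], and $\dot\alpha$ is evaluated from (1). The time $t_0$ is the first time at which $|e|\le a_2$, where $a_2$ is specified in Theorem 1.

### B. Approach maneuver

When the cost of the initial transient matters, (12) is replaced by an extremal. For a costate $p=(p_e,p_\xi)\in\mathbb R^4$, let
$$H\triangleq e^TQe+p_ef+p_\xi\nu-\tfrac14p_eGp_e^T.$$
An extremal is a solution of

$$\dot\zeta=H_p^T,\qquad\dot p=-H_\zeta,\qquad u=-\tfrac12R^{-1}g^Tp_e^T.\tag{13}$$

The vehicle follows (13) on $[0,T]$ from a selected costate $p(0)=\hat p$. Sweep $0$ runs at the same time, with $\xi_c=(1-t/T)b_0+(t/T)\xi$, and ends at $t_1=T$. Later sweeps are unchanged. The selection of $T$, $b_0$, and $\hat p$ is given in the proof of Theorem 2. The following assumptions are not used in Theorem 1.

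**Assumption 2.** The functions $\kappa$ and $v_d$ are $C^2$, with bounded first and second derivatives.

**Assumption 3.** The functions $\kappa$ and $v_d$ have bounded holomorphic extensions to a strip around the real axis.

Assumption 3 implies Assumption 2. It holds for every regular closed analytic curve followed at constant speed, including the figure-eight in [1].

## V. Stability Analysis

Lemma 1 gives global bounds on $V$. Lemmas 2 and 3 show that a sweep approximates $V$ near the path, uniformly along the path.

**Lemma 1.** *Under Assumption 1, optimal inputs exist from every state, and*

$$c|e|^2\le V(e,\xi)\le C|e|^2.\tag{14}$$

*Every optimal trajectory, and every trajectory under (12), satisfies $|e(t)|\le C\exp(-\lambda t)|e(0)|$. The feedback (12) satisfies $|u|\le C|e|$.*

*Proof:* Let $\varrho\triangleq\sqrt{s^2+y^2}$, $N\triangleq\sqrt{1+\varrho^2}$, and $\beta\triangleq\theta-\alpha$. Under (12),
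$$\dot\beta=-\beta,\qquad\varrho\dot\varrho=-ks^2-v_e^2+v_dy\sin\theta.$$
Since $\dot\alpha=-\dot y/N+y\varrho\dot\varrho/N^3$ and $|\dot y|\le CN|e|$, the bound $|u|\le C|e|$ holds.

Using $y\sin\alpha\le-y^2/(2N)$ and $y^2\sin^2\theta\le2v_e^2+2s^2$ yields
$$\varrho\dot\varrho\le-cD+\bar v\varrho|\beta|,\qquad D\triangleq s^2+y^2\sin^2\theta+y^2/N.$$
The inequality $D\ge c\varrho^2$ holds in each of the following cases.

1. The distance from $\beta$ to $\pi/2+\pi\mathbb Z$ is at most $1/2$. Since $|\alpha|<1$, this gives $|\sin\theta|\ge\cos(3/2)>0$.
2. $|\beta|\le1/4$. The inequality is immediate if $\varrho\le1$ or $|s|\ge|y|$. Otherwise $|\alpha|\ge1/2$, so $1/4\le|\theta|\le5/4$.

During a unit time interval that starts with $|\beta|=B\ge20$, the variable $\beta$ covers a distance of at least $0.63B$ at a speed of at most $B$. Case 1 therefore holds for a time of at least $(0.2B-1)/B\ge0.15$. The range $1/4\le|\beta|\le20$ is crossed in time $\log80$. Hence, in any interval of length $t$, one of the two cases holds for a time of at least $ct-C$. Variation of constants gives
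$$\varrho(t)\le C\exp(-\lambda t)\big(\varrho(0)+|\beta(0)|\big).$$
Since $|\alpha|\le\varrho$, the claimed decay under (12) and the upper bound in (14) follow.

A trajectory with finite cost has $\liminf_{t\to\infty}|e|=0$, so (4) gives the lower bound in (14).

A minimizing sequence of inputs has a subsequence that converges weakly in $\mathcal L_2$. By (4) and the Arzelà-Ascoli theorem, the states converge locally uniformly along a further subsequence. The limit solves (1) because (1) is affine in $u$, and it is optimal by lower semicontinuity. Along an optimal trajectory, $\dot V=-r\le-cV$, which gives the remaining decay estimate. ∎

The next lemma is a version of the convergence results in [7]–[9], with constants that are independent of the horizon and the path.

**Lemma 2.** *Under Assumption 1, there is $a_0>0$, depending only on the data, with the following property. For every $b$, (5) has a $C^1$ solution $U^b$ on $\xi\le b$ with $U^b(e,b)=e^Te$. It is holomorphic in $e$ on the complex ball $|e|\le a_0$, where*

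$$|U^b-e^TP^b(\xi)e|\le C|e|^3,\quad |U_e^b|\le C|e|,\quad|U^b_{ee}|\le C,\tag{15}$$

*with $cI\le P^b\le CI$. For real $e$ in this ball, $U^b\ge c|e|^2$. The coefficient vector $W^b(\xi)$ of $\Pi_nU^b$ solves (8).*

*Proof:* The linear part of $f/\nu$ is $Ae$, where
$$A\triangleq\begin{bmatrix}-k/v_d&\kappa&0\\-\kappa&0&1\\-\kappa k/v_d&0&0\end{bmatrix}.$$
Let $B\triangleq g(0)$ and $\Gamma\triangleq BR^{-1}B^T/v_d$. With a prime denoting $d/d\xi$, let $P=P^b$ solve

$$-P'=Q/v_d+A^TP+PA-P\Gamma P,\qquad P(b)=I.\tag{16}$$

Then $e^TPe$ is the minimum of $\int_\xi^b(r/v_d)\,d\tau+|e(b)|^2$ subject to $e'=Ae+Bu/v_d$. A bounded linear feedback produces the uniformly exponentially stable cascade
$$s'=-s,\qquad y'=\theta-\kappa s,\qquad\theta'=-y-2\theta.$$
Thus $P\le CI$. The analogue of (4) for the linear system gives $P\ge cI$.

Let $A_c\triangleq A-\Gamma P$, with transition matrix $\Phi$. For $e\in\mathbb C^3$, let $|e|_\xi^2\triangleq\bar e^TP(\xi)e$. By (16), $P'+A_c^TP+PA_c\le-Q/v_d\le-2\lambda P$. Hence
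$$|\Phi(\tau,\xi)e|_\tau\le\exp(-\lambda(\tau-\xi))\,|e|_\xi,\qquad\xi\le\tau\le b.$$

Substituting $U=e^TPe+Z$ into (5) gives $Z_\xi+Z_eA_ce+\mathcal N(Z_e)=0$, where
$$\mathcal N(Y)\triangleq N_0+YN_1-\tfrac1{4\nu}YGY^T.$$
Here $N_0$ consists of the terms of $h(\xi,e,2e^TP)$ of degree at least three, and $N_1\triangleq(f-GPe)/\nu-A_ce=O(|e|^2)$.

Consider series $X=\sum_iX_i$, where $X_i$ is homogeneous of degree $i$ in $e$, with real coefficients that are continuous in $\xi\le b$. For $a>0$, define the complete, submultiplicative norm
$$\|X\|\triangleq\sum_ia^i\sup_{\xi\le b}\ \sup_{|e|_\xi\le1}|X_i(e,\xi)|.$$
For small $a$, Cauchy's estimates give $\|N_0\|\le Ca^3$, $\|N_1\|\le Ca^2$, and $\|G/\nu\|\le C$.

Define $(\mathcal IX)(e,\xi)\triangleq\int_\xi^bX(\Phi(\tau,\xi)e,\tau)\,d\tau$. On a term of degree $i\ge1$, the operator $\mathcal I$ multiplies the supremum by at most $1/(i\lambda)$. Differentiation in $e$ multiplies it by at most $Ci$, by Cauchy's estimate on discs of radius $1/i$. Therefore $\|\partial_e\mathcal IX\|\le(C/a)\|X\|$.

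Consequently, on the ball $\|Y\|\le C_1a^2$ of series that start at degree two, the map $Y\mapsto\partial_e\mathcal I\mathcal N(Y)$ has norm at most $C(a^2+C_1a^3+C_1^2a^3)$. Its Lipschitz constant is at most $C(1+C_1)a$. For $C_1=2C$ and small $a$, it is a contraction of this ball.

For the fixed point $Y$, set $Z\triangleq\mathcal I\mathcal N(Y)$. Then $Z_e=Y$, $Z(\cdot,b)=0$, and the equation for $Z$ holds degree by degree. The series for $Z$ and $Z_e$ converge uniformly on $|e|_\xi\le a$, and by the equation so does the series for $Z_\xi$. A smaller Euclidean radius $a_0$ gives (15) and the lower bound.

Finally, $f$ and $U_e^b$ vanish at $e=0$. Hence $\Pi_nh(\xi,e,U_e^b)$ depends only on $\Pi_nU^b$, which proves (8). ∎

**Lemma 3.** *Under Assumption 1, there is $a_1\in(0,a_0/4]$, depending only on the data, such that $V$ is a $C^1$ solution of (5) on the tube $|e|\le a_1$. In the tube, every optimal input equals $u^*$, and for $n\ge2$ and $\xi\le b$,*

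$$\big|\partial_e(\Pi_nU^b-V)\big|\le C\Big[(|e|/a_0)^{n-1}+\exp(-\lambda(b-\xi))\Big]|e|.\tag{17}$$

*The restriction of $V(\cdot,\xi)$ to the tube extends holomorphically to $|e|<a_0$ and satisfies the bounds (15), with $\lim_{b\to\infty}P^b$ in place of $P^b$.*

*Proof:* Start from $(e,\xi)$ with $|e|\le3a_1$. Under $u_{U^b}$, (6) gives $\dot U^b=-r\le-cU^b$. For small $a_1$, both this trajectory and any optimal trajectory therefore stay in $|e|\le a_0$ until the target reaches $b$. Since $\underline v/2\le\nu\le2\bar v$, both reach $b$, with an error of at most $C\exp(-\lambda(b-\xi))|e|$.

The first trajectory gives $V(e,\xi)\le U^b(e,\xi)+V(\text{endpoint})$. By (6), the second gives $U^b(e,\xi)\le V(e,\xi)+U^b(\text{endpoint})$. Hence

$$|U^b-V|\le C\exp(-2\lambda(b-\xi))|e|^2.\tag{18}$$

For $b'\ge b$, let $D\triangleq U^b-U^{b'}$. For $0<|e|\le1.5a_1$, a unit vector $q$, and $\tau\triangleq\exp(-\lambda(b-\xi))|e|$, Taylor's theorem with (15) and (18) gives
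$$|D_eq|\le\frac{|D(e+\tau q)|+|D(e)|}{\tau}+C\tau\le C\tau.$$
Thus $U_e^b$ converges locally uniformly as $b\to\infty$, and by (5) so does $U_\xi^b$. It follows that $V$ is a $C^1$ solution of (5) and that $|U^b_e-V_e|\le C\tau$. Vitali's theorem gives the holomorphic extension, and (6) identifies the optimal inputs.

By Cauchy's estimates, the degree $i$ part of $U_e^b$ is bounded by $C|e|(|e|/a_0)^{i-1}$. Summing over $i\ge n$ completes the proof of (17). ∎

**Theorem 1.** *Let Assumption 1 hold. There are positive constants $a_1,a_2,\ell_*,C,\lambda$, depending only on the data, such that if*

$$n\ge2,\qquad\ell\ge\ell_*,\qquad\eta\ge12\bar v,\tag{19}$$

*then the controller (9)–(12), with either schedule, has the following properties from every initial state.*

*(i) The solution exists for all time, finitely many sweeps occur in any bounded interval, and*
$$|e(t)|+|u(t)|\le C\exp(-\lambda t)|e(0)|.$$

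*(ii) The actor takes control at a time $t_1\le C\log(2+|e(0)|)+\ell/\eta$, after which $|e|<a_1$. Let $\varepsilon_j\triangleq2^{-n_j}+\exp(-\lambda\ell_j)$. For $t\in[t_{j+1},t_{j+2})$,*

$$\big|\hat u(x,\hat W_a(t))-u^*(x,\xi(t))\big|\le C\varepsilon_j|x|\qquad\text{for all }|x|\le a_1,\tag{20}$$

$$\int_t^\infty r\,d\tau\le(1+C\varepsilon_j^2)\,V(\zeta(t)).\tag{21}$$

*(iii) With the fixed schedule, the weights are bounded, and $C\varepsilon_j\le\epsilon$ is achieved with $O(\log^3(1/\epsilon))$ weights and preview $O(\log(1/\epsilon))$. With the growing schedule, $O(t^3)$ weights are in use as $t\to\infty$, and for $t\in[t_{j+1},t_{j+2})$,*
$$\varepsilon_j\le2\exp(-\mu(t-t_0)),\qquad\mu\triangleq\frac\eta4\min\Big\{\lambda,\frac{n\log2}{\ell}\Big\}.$$

*Proof:* Using (17), decrease $a_1$ and choose $\ell_*$ so that

$$|\hat u(e,W^b(\xi))-u^*(e,\xi)|_R^2\le\tfrac12e^TQe\tag{22}$$

whenever $|e|\le a_1$, $n\ge2$, and $b-\xi\ge\ell_*/2$. By Lemma 1, $t_0\le C\log(2+|e(0)|)$, and $|e|\le Ca_2$ on $[t_0,t_1]$. Choose $a_2<a_1$ so small that, by (14), the value of $V$ on this interval is less than its infimum over $|e|\ge a_1$.

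Consider the solution from $t_0$ for as long as $|e|<a_1$. Since $0<\nu\le2\bar v$,

$$\frac{\ell_j}{\eta+2\bar v}\le t_{j+1}-t_j\le\frac{\ell_j}{\eta}.\tag{23}$$

By (19) and $\ell_{j+1}\le2\ell_j$, the target advances by at most $6\bar v\ell_j/\eta\le\ell_j/2$ during $[t_j,t_{j+2}]$. Hence $b_j-\xi\ge\ell_j/2$ on that interval. Lemma 2 and uniqueness of solutions of (9) and (10) give
$$\hat W_c=W^{b_j}(\xi_c)\ \text{ on }[t_j,t_{j+1}),\qquad\hat W_a=W^{b_j}(\xi)\ \text{ on }[t_{j+1},t_{j+2}).$$
By Cauchy's estimates, these weights are bounded by a constant that depends only on $n_j$ and the data.

Take $V$ as the Lyapunov function. For $t\ge t_1$, (6), (14), and (22) yield
$$\dot V=-r+|\hat u-u^*|_R^2\le-\tfrac12e^TQe\le-cV.$$
Thus $|e|$ never reaches $a_1$, and the preceding relations hold for all time. Moreover,

$$|e(\tau)|\le C\exp(-\lambda(\tau-t))|e(t)|,\qquad\tau\ge t\ge t_1.\tag{24}$$

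Together with Lemma 1, (23), and $|\hat u|\le C|e|$, this proves (i).

After $\lambda$ is decreased, (20) follows from (17). Integrating (6) gives
$$\int_t^\infty r\,d\tau-V(\zeta(t))=\int_t^\infty|\hat u-u^*|_R^2\,d\tau.$$
Since $\varepsilon_j$ is nonincreasing, (14), (20), and (24) give (21).

The claim for the fixed schedule follows by taking $n$ and $\ell$ proportional to $\log(1/\epsilon)$. For the growing schedule and $t\in[t_{j+1},t_{j+2})$, (23) gives
$$\frac{2^j\ell}{\eta+2\bar v}\le t-t_0\le\frac{2^{j+2}\ell}{\eta}.$$
The left inequality bounds the number of weights, and the right inequality bounds $\varepsilon_j$. ∎

**Remark 1.** The law (10) retraces (8) in its unstable direction, which matters in finite precision. With the fixed schedule, the actor can instead hold its weights constant between transfers. By (5), (15), and Cauchy's estimates, $|\partial_\xi\partial_e\Pi_nU^b|\le C|e|$ on the tube. The target moves by at most $2\bar v\ell/\eta$ between transfers. For small $\ell/\eta$, the same proof therefore gives (i) and (ii) with $\varepsilon_j+\ell/\eta$ in place of $\varepsilon_j$.

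The approach maneuver is analyzed next, starting from a standard necessary condition.

**Lemma 4.** *Let Assumptions 1 and 2 hold. Suppose an optimal trajectory from $\zeta_0=(e_0,\xi_0)$, with $|e_0|\le\rho$, satisfies $|e(T)|<a_1$. Then on $[0,T]$ it is an extremal with $|(e,\xi-\xi_0,p)|\le M$, where $M$ depends only on $\rho$, $T$, the data, and the derivative bounds. If $V$ is differentiable at $\zeta_0$, then $p(0)=V_\zeta(\zeta_0)$.*

*Proof:* Near the optimal pair, $\int_0^Tr\,dt+V(\zeta(T))$ is a $C^1$ function of $(\zeta(0),u)\in\mathbb R^4\times\mathcal L_2$. It is at least $V(\zeta(0))$, with equality at the optimal pair. Its gradients in $u$ and $\zeta(0)$ are $2Ru+g^Tp_e^T$ and $p(0)$, where $p$ solves the adjoint equation with $p(T)=V_\zeta(\zeta(T))$. This gives (13) and the last claim.

The error is bounded by Lemma 1, and $|p(T)|\le C$ by Lemma 3. The adjoint equation is affine in $p$, with coefficients bounded by a multiple of $1+|u|$. Since $\int|u|^2dt\le C\rho^2$, Gronwall's inequality gives $M$. ∎

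In the following theorem, an *operation* is a real arithmetic operation, a comparison, or the evaluation at a real point of $\sin$, $\cos$, or a Taylor coefficient of $\kappa$ or $v_d$. As is customary in predictive control, the time spent selecting $\hat p$ is not charged to $J$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho>0$ and $\eta\ge12\bar v$. There are constants $T$ and $K$, depending only on $\rho$, the data, and the bounds in the assumptions used, with the following property. For every $\epsilon\in(0,1/2)$ and every $\zeta_0$ with $|e_0|\le\rho$, an approach maneuver followed by (9)–(11), with a fixed schedule satisfying $n,\ell\le K\log(1/\epsilon)$, drives $e$ to zero exponentially and achieves*

$$J\le V(\zeta_0)+\epsilon.\tag{25}$$

*(i) The costate $\hat p$ is found by comparing at most $K\epsilon^{-4}$ extremals. As $\epsilon\to0$, the initial input converges to $u^*(\zeta_0)$, uniformly on every compact subset of $\{|e|\le\rho\}$ near which $V$ is $C^1$.*

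*(ii) Under Assumption 3, a costate with the same guarantees is found in at most $K\log^N(1/\epsilon)$ operations, where $N$ is an absolute constant. Moreover, for every such $\zeta_0$ there are $K_0,\gamma>0$ such that the input is within $K_0\epsilon^\gamma$ of some optimal input, uniformly on $[0,T]$.*

*Proof:* The constant $K$ may increase between occurrences.

*Step 1: Terminal region.* Without Assumption 3, set $a_3\triangleq a_2$. With Assumption 3, apply the Cauchy-Kovalevskaya theorem to (5), with initial data $V(\cdot,\xi_1)$ at a real $\xi_1$. This gives a holomorphic solution near $(0,\xi_1)$. By the method of majorants, its radius and bound depend only on those of $h$ and the initial data, which are uniform in $\xi_1$.

On real points, the difference between this solution and $V$ vanishes at $\xi=\xi_1$. It also solves a homogeneous linear transport equation whose field is bounded and Lipschitz in $e$. It therefore vanishes on a neighborhood of uniform size. Hence there is $a_3\in(0,a_2]$ such that $V$ extends holomorphically, with a uniform bound, to the complex ball of radius $a_3$ about every real state with $|e|\le a_3$.

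*Step 2: Reduction to finitely many cubes.* By Lemma 1, choose $T>0$ so that optimal trajectories from $|e_0|\le\rho$ satisfy $|e(T)|\le a_3/4$. Take $M$ from Lemma 4. For $i=1,\dots,4$, let $\mathcal A_i$ be the set of initial costates whose extremals from $\zeta_0$ exist on $[0,T]$ and satisfy
$$|(e,\xi-\xi_0,p)|\le M+i,\qquad|e(T)|\le ia_3/4.$$
By Lemma 4, $\mathcal A_1$ contains the initial costate $p^\star$ of an optimal trajectory.

By Gronwall's inequality, there is $d>0$, independent of $\zeta_0$ and $\epsilon$, such that the $d$-neighborhood of $\mathcal A_i$ in the maximum norm lies in $\mathcal A_{i+1}$ for $i\le3$. On $\mathcal A_4$, define
$$\Psi(p)\triangleq\int_0^Tr\,dt+V(\zeta(T))$$
along the extremal. Then $\Psi\ge V(\zeta_0)$, with equality at $p^\star$. The function $\Psi$ is $K$-Lipschitz within distance $d$ of each point of $\mathcal A_3$. Under Assumption 3, use Step 1 and Gronwall's inequality in the complex domain to choose $d$ so that, in addition, $\Psi$ is holomorphic and bounded by $K$ on the polydisc of radius $d$ about each point of $\mathcal A_3$.

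Take the lattice of spacing $d/2$ in $|p|\le M+3$. Euler's method, with a step independent of $\epsilon$, selects a set of lattice points that includes all those in $\mathcal A_2$ and none outside $\mathcal A_3$. Let $\mathcal B$ be the union of the closed cubes of half-width $d/4$ about the selected points. There are at most $K$ cubes, and $p^\star\in\mathcal B\subset\mathcal A_4$. Therefore $\min_{\mathcal B}\Psi=V(\zeta_0)$.

Set $b_0\triangleq\xi_0+M+4+\ell$, and let $\hat\Psi$ be $\Psi$ with $\Pi_nU^{b_0}$ in place of $V$. Integrating (17) from $e=0$ gives $|\hat\Psi-\Psi|\le C\varepsilon_0$ on $\mathcal B$.

It suffices to find $\hat p\in\mathcal B$ with

$$\Psi(\hat p)\le V(\zeta_0)+\epsilon/2.\tag{26}$$

Indeed, $\xi_c\le b_0$ during the maneuver, so the actor receives $W^{b_0}(\xi(T))$. Also, $|e(T)|\le a_2$ and $b_0-\xi(T)\ge\ell$. The proof of Theorem 1 then applies from $t_1=T$. For $n$ and $\ell$ equal to large multiples of $\log(1/\epsilon)$, (21) and (26) give (25).

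*Step 3: Proof of (i).* Minimizing $\hat\Psi$ over a grid in $\mathcal B$ with spacing $\epsilon/K$ gives (26).

Let $\epsilon_i\to0$ and $\zeta_i\to\zeta_0$, where $V$ is $C^1$ near $\zeta_0$. By (26) and continuous dependence, every limit point of the selected costates satisfies $\Psi=V(\zeta_0)$. It therefore generates the initial part of an optimal input. By Lemma 4, this input starts at $u^*(\zeta_0)$. Uniform convergence follows by compactness.

*Step 4: Evaluation of $\Psi$ under Assumption 3.* Let $m\triangleq\lceil\log_2(K_1/\epsilon)\rceil$, with $K_1$ a large constant. Choose $n,\ell=O(m)$ so that $\varepsilon_0\le4^{-m}$.

The following estimate for the Taylor series method is standard (cf. [21]). Suppose a vector field is holomorphic and bounded by $\Lambda\ge1$ within a fixed distance of the graph of a solution, over an interval of length $D$. By Cauchy's estimates, a step of length $1/(K\Lambda)$ and order $q$ has error $O(2^{-q})$. By Gronwall's inequality, errors are amplified by at most $\exp(O(\Lambda D))$. Thus $O(1+\Lambda D)$ steps of order $O(m+\Lambda D)$ give accuracy $4^{-m}$.

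For (13), augmented with the running cost, $\Lambda$ and $D$ are at most $K$. For (8), use the submultiplicative norm $\sum_\iota|W_\iota|(a_0/4)^{|\iota|}$, where $\iota$ ranges over multi-indices. This norm dominates the values of the polynomial on the tube. By (15), $W^{b_0}$ is bounded in it, uniformly in $n$. Differentiation has norm $O(n)$ on polynomials of degree $n$, so $\Lambda=O(n^2)$ and $D=O(\ell)$.

Each step consists of arithmetic on truncated power series in at most four variables. Consequently, $\Psi$ can be evaluated at any point of $\mathcal B$, with error $K4^{-m}$, in a number of operations that is polynomial in $m$.

*Step 5: Global minimization.* On each cube, interpolate these values at the tensor Chebyshev nodes of degree $m$ in each variable. The Taylor polynomial of $\Psi$ of the same degrees has error at most $K4^{-m}$ on the cube, and the Lebesgue constant is $O(\log^4m)$. Hence the interpolant is within $K2^{-m}$ of $\Psi$.

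By [22], solvability of $S$ polynomial inequalities of degree at most $D$ in four real variables can be decided with $(SD)^{O(1)}$ arithmetic operations and comparisons. Bisection on the level, with $O(m)$ such tests, finds a nonempty sublevel set of the interpolant whose level is within $2^{-m}$ of its minimum on the cube. Select the cube with the lowest level. Bisect this cube repeatedly, always keeping a subcube that meets the sublevel set. After $O(m)$ further tests, the center $\hat p$ of the subcube satisfies $\Psi(\hat p)\le V(\zeta_0)+K2^{-m}$. For large $K_1$, this gives (26) and the operation count.

Finally, $\Psi-V(\zeta_0)$ is real analytic on the open cube of half-width $d$ about each selected point. If its zero set $\mathcal Z$ there is nonempty, the Łojasiewicz inequality [23] gives
$$\operatorname{dist}(p,\mathcal Z)\le K_0\big(\Psi(p)-V(\zeta_0)\big)^\gamma$$
on the smaller closed cube. If $\mathcal Z$ is empty, the smaller cube contains no point satisfying (26) once $\epsilon$ is small. Points of $\mathcal Z$ generate optimal inputs, and the input depends on $p$ in a Lipschitz manner. Enlarging $K_0$ proves the last claim. ∎

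## VI. Examples

Two examples, worked analytically in place of a simulation, explain the structure of the controller. Both use $Q=I$, $R=I$, and a constant $v_d\in(0,1)$, which includes the values simulated in [1].

**Proposition 1.** *Let $\kappa\equiv0$. There is $\gamma>0$ such that the following holds for all large $Y$. Under any controller for which the state at each time depends continuously on the initial state, some initial state on the arc*
$$\{s=0,\ \ \xi=0,\ \ y+v_d\sin\theta=Y,\ \ |\theta|\le\pi/2\}$$
*has $J>V+\gamma Y$. Moreover, $V$ is not $C^1$ on any neighborhood of this arc.*

*Proof:* Let $S\triangleq\sin\theta$ and $z\triangleq y+v_dS$. For a trajectory with finite cost, adding $\frac{d}{dt}z^2$ to $r$ gives
$$E\triangleq J-Y^2=\int_0^\infty\big[s^2+\theta^2+v_d^2S^2+(v_e+zS)^2+\psi\big]dt,$$
where $\psi\triangleq z^2\cos^2\theta+w_e^2+2v_dz\dot S$. Since $\dot S=w_e\cos\theta$,

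$$\psi\ge(1-v_d)z^2\cos^2\theta,\qquad\text{and}\qquad\psi\ge2z\big(|\dot S|+v_d\dot S\big)\ \text{ if }z\ge0.\tag{27}$$

To bound $V$, apply $v_e=-zS$ and $w_e=\pm z\cos\theta$ until $z=8$, using the upper sign exactly when $S(0)\ge v_d$. Then $\theta$ is monotone in $[-\pi/2,\pi/2]$, and $\dot s=-ks\mp S\dot\theta$ gives $|s|\le\pi$. Also, $\dot y=v_dS-zS^2\le1$.

Since $\pm S(0)\ge-v_d$ and $\pm\dot S\ge1-S^2$, after a bounded time $|S|\ge1/2$, and then $\dot y\le-z/8$. Thus $z\le Y+O(1)$, the phase lasts $O(\log Y)$, and it ends at a bounded error. During the phase, $\psi=2(1\pm v_d)z|\dot S|$. Therefore

$$V-Y^2\le2(1-v_d^2)Y+O(\log Y)\tag{28}$$

on the arc, and $V-Y^2=O(\log Y)$ at its two ends.

Now suppose $J\le V+\gamma Y$ on the whole arc, with $\gamma<(1-v_d)^2$. Then $E\le4Y$ for large $Y$. Fix $\tau\in(0,1/10]$. Since $|\dot y|\le2+|y|+|v_e+zS|$, Gronwall's inequality gives $z\ge(1-3\tau)Y$ on $[0,2\tau]$ for large $Y$.

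For the trajectories from the two ends, (27) shows that $S$ varies by less than $1-v_d$ on $[0,\tau]$. By continuity, some trajectory from the arc has $S(\tau)=v_d$. By the first inequality in (27), each of $[0,\tau]$ and $[\tau,2\tau]$ contains a time at which this trajectory has $|S|=1-o(1)$.

The integral of $|\dot S|+v_d\dot S$ is at least $(1-v_d)^2$ on a passage from $\pm1$ to $v_d$. It is at least $1-v_d^2$ on a passage from $v_d$ to $\pm1$. Hence
$$E\ge2(1-3\tau)Y\big[(1-v_d)^2+1-v_d^2-o(1)\big].$$
For small $\tau$ and $\gamma$, this contradicts (28) and $J\le V+\gamma Y$.

If $V$ were $C^1$ near the arc, Lemma 4 would make the optimal trajectories depend continuously on the initial state. This has just been excluded. ∎

Thus, on large sets, the smoothness hypothesis of [1] fails even for a straight line, and (25) requires a discontinuous selection.

A controller is said to have *preview $\ell$* if, on any two paths that agree for $\xi\le0$, it applies the same input from the same initial state until $\xi$ first reaches $-\ell$.

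**Proposition 2.** *There are two paths with smooth, bounded curvature, and constants $c,C>0$ depending on them, with the following property. Every controller with preview $\ell\ge0$ has $J\ge(1+c\exp(-C\ell))V$ on one of the two paths, from some arbitrarily small nonzero initial errors.*

*Proof:* Let $\kappa_1\equiv0$, and let $\kappa_2$ be a nonzero smooth function with values in $[0,1]$ and support in $[0,d]$. Write $V_i=e^TP_ie+O(|e|^3)$, $A=A_0+\kappa A_\kappa$, $A_i\triangleq A_0-\Gamma P_i$, and $\Delta\triangleq P_2-P_1$. Both $P_i$ solve the differential equation in (16) and depend only on the path ahead. Hence $\Delta(d)=0$ and
$$-\Delta'=A_1^T\Delta+\Delta A_2+\kappa_2(A_\kappa^TP_2+P_2A_\kappa).$$
It follows that
$$\Delta(0)=\Big(\int\kappa_2\Big)\big(A_\kappa^TP_1+P_1A_\kappa+O(d)\big).$$
The algebraic Riccati equation gives $(P_1)_{23}=1$ and $(P_1)_{33}=\sqrt{1+2v_d}$. The $(1,3)$ entry of $A_\kappa^TP_1+P_1A_\kappa$ is therefore $-1-(k/v_d)\sqrt{1+2v_d}$. Fix $d$ so small that $\Delta(0)\ne0$.

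For $\xi\le0$, $\Delta$ solves a homogeneous linear equation with bounded coefficients. At $\xi_0\triangleq-\ell-1$, there are thus arbitrarily small $e_0\neq0$ with $|\Delta(\xi_0)e_0|\ge c\exp(-C\ell)|e_0|$. Let $x'=A_2x$ and $x(\xi_0)=e_0$. Then $(\Delta x)'=-A_1^T\Delta x$ for $\xi\le0$. Controllability of $(A_1,B)$ gives

$$\|B^T\Delta x\|\ge c\exp(-C\ell)|e_0|,\tag{29}$$

where $\|\cdot\|$ now denotes the $\mathcal L_2$ norm on $[\xi_0,\xi_0+1]$.

Suppose $J\le(1+\gamma)V$ from $(e_0,\xi_0)$ on both paths, with $\gamma\le1$. By (4), both trajectories satisfy $|e|\le C|e_0|$ and so stay in the tube. They coincide on $[\xi_0,\xi_0+1]$. By (6), $\|u-u_i^*\|\le C\sqrt\gamma\,|e_0|$ for $i=1,2$. On this interval,
$$u_1^*-u_2^*=B^T\Delta e+O(|e|^2),\qquad e'=A_2e+O\big(|e|^2+|u-u_2^*|\big).$$
Hence both $\|B^T\Delta e\|$ and $\|e-x\|$ are at most $C(\sqrt\gamma+|e_0|)|e_0|$. Comparison with (29), for small $|e_0|$, gives $\sqrt\gamma\ge c\exp(-C\ell)$. Adjusting the constants proves the claim. ∎

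Thus, over the paths in Assumption 1, the order $\log(1/\epsilon)$ of the preview needed in (21) cannot be improved.

## VII. Conclusion

An online actor-critic controller is developed for optimal path-following of a unicycle, without a rank condition or a smoothness hypothesis on the value function. Under Assumption 1, UUB regulation is strengthened to global exponential regulation. On a tube around the path, the policy error is exponentially small in the degree and the preview, and it tends to zero exponentially when these grow. Under Assumption 2, an approach maneuver gives near-optimal total cost from any bounded set of initial errors. Under Assumption 3, selecting that maneuver takes polylogarithmically many operations.

The constants have not been optimized. The tube may be narrow, and the constant $K$ in Theorem 2 may grow rapidly with $\rho$, so the operation count describes only the dependence on accuracy. Model uncertainty, input constraints, and finite precision implementation are not analyzed.
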